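# Quasiconvex constrained multicriteria problems in any dimension: A sharp description of the weakly efficient set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the simultaneous minimization of finitely many lower semicontinuous, semistrictly quasiconvex functions over a compact convex set $Y\subset\mathbb R^d$, $d\ge2$, with nonempty interior. Closed unbounded regions are also covered when the functions are inf-compact. We construct the weakly efficient set from the unconstrained subproblems with at most $d$ criteria, the constrained subproblems with at most $d-1$ criteria, and one half-line for each component that the unconstrained solution set leaves in the interior of $Y$. This extends the planar description of Puerto and Rodríguez-Chía to every dimension. For each $d\ge3$ we prove that neither bound on the number of criteria can be lowered and that the half-lines cannot be dispensed with.

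*Keywords:* Location; Multicriteria; Weak efficiency; Geometrical description

## 1. Introduction

When a facility must be placed according to several criteria, one often knows the nondominated solutions of the unconstrained problem and wants to know how they change when a feasible region is imposed. The constrained problem is

$$v\text{-}\min_{y\in Y}\ (F_1(y),\dots,F_k(y)),\tag{1}$$

where $Y\subseteq\mathbb R^d$ is convex.

When all the criteria are distances measured with one norm, the constrained solution set has been characterized as a projection of the unconstrained one [2–4]. Auger et al. [5] recently obtained such a formula for strictly convex quadratic criteria, with a norm that depends on the scalarization weights.

For general criteria, Puerto and Rodríguez-Chía [1] solved the planar problem, assuming strict quasiconvexity and inf-compactness. They showed that the bicriteria solution set consists of the feasible unconstrained solutions, the constrained minimizers of each criterion, and certain arcs of the boundary of $Y$ between these sets. They then reduced the $k$-criteria problem to the bicriteria one. Thus, in the plane, the only constrained problems that have to be solved have a single criterion. Their selection of the arcs depends on the boundary of $Y$ being a curve.

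In $\mathbb R^d$, Helly's theorem reduces weak efficiency to subproblems with $d+1$ criteria; see [6–8]. Ward [6] lowered this number to $d$ for convex criteria, under continuity and boundedness assumptions. The strongest result of this type that we know is due to Plastria [8]: for lower semicontinuous, explicitly quasiconvex criteria, a bounded weakly efficient set is the linear enclosure of the weakly efficient sets of the $d$-criteria subproblems. Related results for unconstrained problems appear in [9,10]. The subproblems in [6,8] keep the constraint, so for $d=2$ these reductions stop one step before that of [1]. In another direction, Günther and Tammer [11,12] remove the constraint at the cost of an additional objective that encodes $Y$.

In this paper we take the remaining step in every dimension. The unconstrained solution set divides the interior of $Y$ into *cells*. The unconstrained subproblems with at most $d$ criteria and the constrained subproblems with at most $d-1$ criteria divide the boundary of $Y$ into *regions*. For lower semicontinuous, semistrictly quasiconvex criteria and a compact convex $Y$ with interior, we prove that the solution set of (1) is obtained by deleting from $Y$ every cell and exactly one region per cell (Theorem 4.1). That region is located by a single half-line, and it has the homotopy type of its cell.

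We also show that, for $d\ge3$, each of the three kinds of data in this construction is needed (Theorem 5.1). In particular, the planar rule of [1, Definition 3.1 and Theorem 3.1], which uses only the solution sets of subproblems, has no analogue in any higher dimension.

Section 2 introduces the model. Section 3 studies the boundary of the feasible region. Section 4 contains the main theorem and its consequences, and Section 5 proves its sharpness. Section 6 gives some concluding remarks. The proofs of the technical lemmas are collected in the Appendix.

## 2. The model

Let $d\ge2$ and $K=\{1,\dots,k\}$. Unless otherwise stated, we assume the following.

**(H1)** Each $F_i:\mathbb R^d\to\mathbb R$ is lower semicontinuous and *semistrictly quasiconvex*: if $F_i(x)<F_i(y)$, then $F_i(w)<F_i(y)$ for every $w$ in the segment $[x,y)$.

**(H2)** $Y\subset\mathbb R^d$ is compact and convex, with nonempty interior.

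Semistrict quasiconvexity is the property called strict quasiconvexity in [1], where the $l_1$- and $l_\infty$-norms are admitted. Every convex function has it. Inf-compact functions, that is, functions with compact lower level sets, are lower semicontinuous, so (H1) is weaker than the assumption of [1]. Feasible regions that do not satisfy (H2) are treated in Corollary 4.3 and the comments following it.

A function satisfying (H1) is quasiconvex [13]. Hence the strict level sets
$$L_i(y):=\{x\in\mathbb R^d:F_i(x)<F_i(y)\}$$
are convex. We will repeatedly use that $y\notin L_i(y)$.

Index sets $I,J\subseteq K$ are always nonempty. We write $x\prec_I y$ if $x\in L_i(y)$ for all $i\in I$. For $I=K$ we write $x\prec y$ and say that $x$ *dominates* $y$. For a closed convex set $C$, the weakly efficient set of the criteria in $I$ is
$$\mathrm{WE}(I;C):=\{y\in C:\text{ no }x\in C\text{ satisfies }x\prec_I y\},$$
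and $\mathrm{WE}(I):=\mathrm{WE}(I;\mathbb R^d)$. These sets increase with $I$, and $\mathrm{WE}(I)\cap C\subseteq \mathrm{WE}(I;C)$. Our aim is to describe $\mathrm{WE}(K;Y)$.

The cones of descent directions and of feasible directions at $y\in C$ are
$$Q_i(y):=\{t(x-y):t>0,\ x\in L_i(y)\},\qquad T_C(y):=\{t(x-y):t>0,\ x\in C\}.$$
No closure is taken. By convexity, both are stable under addition and under multiplication by positive scalars, and $0\notin Q_i(y)$. We denote the Euclidean norm by $\|\cdot\|$.

The next lemma collects some standard facts.

**Lemma 2.1.** *Let $C$ be closed and convex.*

(a) *For each $x$, the set $\{y:x\prec_I y\}$ is open. Hence $\mathrm{WE}(I;C)$ is closed.*

(b) *If $x\prec_I y$, then $x\prec_I y+t(y-x)$ for all $t\ge0$.*

(c) *A point $y\in C$ belongs to $\mathrm{WE}(I;C)$ if and only if $T_C(y)\cap\bigcap_{i\in I}Q_i(y)=\emptyset$. In particular, $\mathrm{WE}(I;Y)\cap\operatorname{int}Y=\mathrm{WE}(I)\cap\operatorname{int}Y$.*

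We use Helly's theorem in the following form: a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection [14, Theorem 21.6].

**Definition 2.1.** Let
$$U:=\bigcup_{|I|\le d}\mathrm{WE}(I),\qquad S:=\partial Y\cap\Big(U\cup\bigcup_{|J|\le d-1}\mathrm{WE}(J;Y)\Big).$$

(i) A *cell* is a connected component of $\operatorname{int}Y\setminus \mathrm{WE}(K)$.

(ii) A *region* is a connected component of $\partial Y\setminus S$.

(iii) An *improving pair* for a cell $V$ is a pair $(x,z)\in\mathbb R^d\times V$ with $x\prec z$. Its *exit point* is the unique point of $\partial Y$ on the half-line $\{z+t(z-x):t\ge0\}$.

The sets $U$ and $S$ are closed, $U\subseteq\mathrm{WE}(K)$, and $S\subseteq\mathrm{WE}(K;Y)$. Every point $z$ of a cell belongs to an improving pair. Finding one is an unconstrained task, because $x$ need not be feasible.

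## 3. The boundary of the feasible region

By Lemma 2.1(c), the constraint creates new solutions only on $\partial Y$. We first show that weak efficiency is constant on each region. We then relate the dominated part of $\partial Y$ to the cells.

### 3.1. The weakly efficient part

We need two lemmas, proved in the Appendix. The first uses the sign-splitting argument of Radon's theorem, and the second is the usual exchange step for simplices.

**Lemma 3.1.** *Let $C_0,\dots,C_d\subseteq\mathbb R^d$ be stable under addition and under multiplication by positive scalars, with $\bigcap_iC_i=\emptyset$. Let $v_j\in\bigcap_{i\ne j}C_i$ for $j=0,\dots,d$. Then $v_0,\dots,v_d$ are affinely independent, and $0$ is a convex combination $\sum_j\alpha_jv_j$ with $\alpha_j>0$ whenever $0\notin C_j$.*

**Lemma 3.2.** *Let $z_0,\dots,z_d\in\mathbb R^d$ be affinely independent, with barycentric coordinate functions $\lambda_0,\dots,\lambda_d$. Let $y\in\operatorname{conv}\{z_0,\dots,z_d\}$ and $w\in\mathbb R^d$. Then $y$ is a convex combination $tw+\sum_j\beta_jz_j$ such that, for some index $l$,*
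$$\beta_l=0,\qquad\lambda_l(w)>0,\qquad t=\lambda_l(y)/\lambda_l(w).$$

The following statement about the unconstrained problem is in substance due to Ward [6] and Plastria [8]. We include a proof for completeness.

**Proposition 3.1.** *The set $\mathrm{WE}(K)\setminus U$ is open. Consequently, each component of $\operatorname{int}Y\setminus U$ is either a cell or a subset of $\mathrm{WE}(K)$, and every cell is such a component.*

**Proof.** Let $y\in\mathrm{WE}(K)\setminus U$. By Helly's theorem, $y\in\mathrm{WE}(I)$ for some $I$ with $|I|\le d+1$. Since $y\notin U$, we have $|I|=d+1$. Relabel $I$ as $\{0,\dots,d\}$. Again because $y\notin U$, there are points $z_j\prec_{I\setminus\{j\}}y$.

Lemma 3.1, applied to $C_i=Q_i(y)$ and $v_j=z_j-y$, shows that $y$ is interior to the simplex with vertices $z_j$. Every $y'$ near $y$ lies in this simplex and satisfies $z_j\prec_{I\setminus\{j\}}y'$ for all $j$. If some $w$ satisfied $w\prec_Iy'$, Lemma 3.2 would express $y'$ as a convex combination of $w$ and the points $z_j$, $j\ne l$. All these points lie in $L_l(y')$, which is impossible. Hence $y'\in\mathrm{WE}(I)$. As $U$ is closed, the first assertion follows.

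Therefore $\operatorname{int}Y\setminus\mathrm{WE}(K)$ is both open and closed in $\operatorname{int}Y\setminus U$, which gives the second assertion. $\square$

On the boundary, the feasible region takes the place of one criterion.

**Theorem 3.1.** *Every region is either contained in $\mathrm{WE}(K;Y)$ or disjoint from it.*

**Proof.** Since $\mathrm{WE}(K;Y)$ is closed, it suffices to show that each $y\in(\mathrm{WE}(K;Y)\cap\partial Y)\setminus S$ has a neighborhood in $\partial Y$ contained in $\mathrm{WE}(K;Y)$. If $y\in\mathrm{WE}(K)$, this follows from Proposition 3.1. Assume that $y\notin\mathrm{WE}(K)$.

Apply Helly's theorem to $Y,L_1(y),\dots,L_k(y)$. A subfamily with empty intersection must include $Y$, so $y\in\mathrm{WE}(I;Y)$ for some $I$ with $|I|\le d$. Since $y\notin S$, we have $|I|=d$, say $I=\{1,\dots,d\}$, and there are points
$$z_0\in\mathbb R^d\ \text{ with }\ z_0\prec_Iy,\qquad z_j\in Y\ \text{ with }\ z_j\prec_{I\setminus\{j\}}y\quad(j\in I).$$
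Use Lemma 3.1 with $C_0=T_Y(y)$, $C_i=Q_i(y)$ for $i\in I$, and $v_j=z_j-y$. The points $z_0,\dots,z_d$ are affinely independent, and the barycentric coordinates of $y$ satisfy $\lambda_0(y)\ge0$ and $\lambda_j(y)>0$ for $j\in I$.

We claim that every $y'\in\partial Y$ close enough to $y$ satisfies one of the following conditions:

(A) $\lambda_0(y')>0$;

(B) $\lambda_0(y')=0$, and $\lambda_0\le0$ on $Y$.

If $\lambda_0(y)>0$, then (A) holds by continuity. Suppose that $\lambda_0(y)=0$. Then $y$ is in the relative interior of $G=\operatorname{conv}\{z_1,\dots,z_d\}\subseteq Y$. For any $p\in Y$ with $\lambda_0(p)\ne0$, the interior of the simplex $\operatorname{conv}(G\cup\{p\})\subseteq Y$ contains every point near $y$ at which $\lambda_0$ has the sign of $\lambda_0(p)$.

If some $p\in Y$ had $\lambda_0(p)>0$, the points of $[z_0,y)$ near $y$ would thus be feasible, contradicting $y\in\mathrm{WE}(I;Y)$. Hence $\lambda_0\le0$ on $Y$. As $Y$ has interior points, some $p\in Y$ has $\lambda_0(p)<0$. The points near $y$ with $\lambda_0<0$ are then interior to $Y$, and (B) follows. This proves the claim.

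Take $y'\in\partial Y$ so close to $y$ that the claim holds, that $\lambda_j(y')>0$ for $j\in I$, and that
$$z_j\in L_i(y')\quad\text{for all } i\in I \text{ and } j\in\{0,\dots,d\}\setminus\{i\}.$$
Suppose that some $w\in Y$ satisfies $w\prec_Iy'$. Write $y'=tw+\sum_j\beta_jz_j$ as in Lemma 3.2.

If $\beta_i=0$ for some $i\in I$, then $y'$ is a convex combination of points of $L_i(y')$, which is impossible. Hence $\beta_1,\dots,\beta_d>0$, and the index $l$ of the lemma is $0$. Thus $\lambda_0(w)>0$, which excludes (B). By (A), $t=\lambda_0(y')/\lambda_0(w)>0$.

Now $y'$ is a convex combination, with positive coefficients, of the $d+1$ affinely independent points $w,z_1,\dots,z_d$ of $Y$. This contradicts $y'\in\partial Y$. Therefore $y'\in\mathrm{WE}(I;Y)\subseteq\mathrm{WE}(K;Y)$. $\square$

### 3.2. The dominated part

Let $D:=Y\setminus\mathrm{WE}(K;Y)$. By Lemma 2.1(c), $D\cap\operatorname{int}Y$ is the union of the cells. The next result replaces the ordering of the boundary that is available in the plane.

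**Theorem 3.2.** *The set $D\cap\partial Y$ is a strong deformation retract of $D$, and the inclusion $D\cap\operatorname{int}Y\hookrightarrow D$ is a homotopy equivalence.*

**Remark 3.1.** The proof moves each point away from a point that dominates it. Half-lines of this kind also underlie the linear enclosure in [8]. The dominating point is chosen continuously by Browder's partition-of-unity argument [15]. It may lie on $\partial Y$, where the exit point of a half-line is not continuous, so it has to be perturbed.

**Proof.** We may assume that $D\neq\emptyset$. Let $O_z=\{y\in\mathbb R^d:z\prec y\}$, $O=\bigcup_{z\in Y}O_z$ and $Z=\mathbb R^d\setminus O$. Then $O$ is open and $D=O\cap Y$. The set $Z$ is nonempty, since it contains a minimizer of $F_1$ on $Y$. Fix $c\in\operatorname{int}Y$ and let $\delta$ be the diameter of $Y$.

Take a locally finite partition of unity $(\varphi_\alpha)$ on $D$ such that $\varphi_\alpha$ vanishes outside $O_{z_\alpha}$, with $z_\alpha\in Y$. Put $s(y)=\sum_\alpha\varphi_\alpha(y)z_\alpha$. The map $s$ is continuous. Since $Y\cap\bigcap_iL_i(y)$ is convex, we have $s(y)\in Y$ and $s(y)\prec y$. In particular,
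$$0<r(y):=\|y-s(y)\|\le\delta.$$
By Lemma 2.1(b), $y+t(y-s(y))\in O$ for all $t\ge0$. Hence
$$\kappa(y):=\min_{0\le\theta\le1}\operatorname{dist}\Big(y+\frac{2\delta\theta}{r(y)}\,(y-s(y)),\,Z\Big)$$
is positive and continuous on $D$. Define
$$\varepsilon(y)=\min\Big\{\frac{r(y)}{2\delta},\frac{\kappa(y)r(y)}{4\delta^2}\Big\},\qquad\sigma(y)=s(y)+\varepsilon(y)\,(c-s(y)).$$
Then $\sigma$ is continuous and takes values in $\operatorname{int}Y$. Moreover $\|\sigma(y)-s(y)\|\le\varepsilon(y)\delta\le r(y)/2$, so $\|y-\sigma(y)\|\ge r(y)/2$.

Suppose that $t\ge0$ and $y+t(y-\sigma(y))\in Y$. Then $t\le2\delta/r(y)$, and the distance from this point to $y+t(y-s(y))$ is at most $t\varepsilon(y)\delta\le\kappa(y)/2$. By the definition of $\kappa$, the point is not in $Z$. Thus
$$\{y+t(y-\sigma(y)):t\ge0\}\cap Y\subseteq D.\tag{2}$$

Let $\rho(y)$ be the point of $\partial Y$ on the half-line from $\sigma(y)$ through $y$. It is unique because $\sigma(y)\in\operatorname{int}Y$. If $y_n\to y$ in $D$, every cluster point of $\rho(y_n)$ lies on $\partial Y$ and on the half-line from $\sigma(y)$ through $y$. Since $\partial Y$ is compact, $\rho$ is continuous. Also $\rho(y)=y$ for $y\in D\cap\partial Y$, and $[y,\rho(y)]\subseteq D$ by (2). Therefore $(y,t)\mapsto(1-t)y+t\rho(y)$ is a strong deformation retraction of $D$ onto $D\cap\partial Y$.

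For the second assertion, let $\eta(y)=\min\{1,\operatorname{dist}(y,Z)/(2\delta)\}$ and
$$\Phi(y,t)=y+t\,\eta(y)(c-y),\qquad y\in D,\ 0\le t\le1.$$
Then $\Phi(y,0)=y$, and $\Phi(y,t)\in D\cap\operatorname{int}Y$ for $t>0$. Hence $\Phi(\cdot,1)$ is a homotopy inverse of the inclusion. $\square$

## 4. The general multicriteria problem

We can now state the main result. It holds for any number of criteria and any relative position of $\mathrm{WE}(K)$ and $Y$.

**Theorem 4.1.** *Assume* (H1) *and* (H2). *For each cell $V$, the exit points of all the improving pairs for $V$ lie in one and the same region $R(V)$. Moreover:*

(i) *The weakly efficient set is*
$$\mathrm{WE}(K;Y)=Y\setminus\bigcup_V\big(V\cup R(V)\big)=\big(\mathrm{WE}(K)\cap Y\big)\cup\Big(\partial Y\setminus\bigcup_VR(V)\Big),$$
*where $V$ ranges over the cells.*

(ii) *Different cells have different regions, and $R(V)$ is homotopy equivalent to $V$.*

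**Remark 4.1.** Together with Proposition 3.1, the theorem gives the following construction.

1. Compute $U$ and $S$.
2. In each component of $\operatorname{int}Y\setminus U$, choose any point $z$ and look for a point $x\in\mathbb R^d$ with $x\prec z$.
3. If there is one, delete from $Y$ that component and the region containing the exit point of $(x,z)$.

What remains is $\mathrm{WE}(K;Y)$. No constrained subproblem with more than $d-1$ criteria is solved, and $U$ does not depend on $Y$.

**Remark 4.2.** For $d=k=2$, the regions are the open arcs $H_j$ of [1, Section 3.2]. Theorem 4.1 then covers both cases treated in [1, Theorems 3.1 and 3.2] with one rule: exactly one arc is discarded for each cell. For instance, in [1, Example 3.5] there are three cells and six arcs, and three arcs are discarded.

**Proof.** Since $S\subseteq\mathrm{WE}(K;Y)$, Theorem 3.1 shows that $D\cap\partial Y$ is a union of regions. These regions are therefore its components. The components of $D\cap\operatorname{int}Y$ are the cells.

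The sets $D$, $D\cap\operatorname{int}Y$ and $D\cap\partial Y$ are locally path-connected, so their components are their path components. By Theorem 3.2, both inclusions
$$D\cap\operatorname{int}Y\ \hookrightarrow\ D\ \hookleftarrow\ D\cap\partial Y$$
are homotopy equivalences. Hence each component of $D$ contains exactly one cell $V$ and exactly one region, which we call $R(V)$. It is the union of these two sets and is homotopy equivalent to each of them. This proves (ii) and the first equality in (i). The second equality follows from Lemma 2.1(c) and the inclusion $\mathrm{WE}(K)\cap Y\subseteq\mathrm{WE}(K;Y)$.

It remains to locate $R(V)$. Let $(x,z)$ be an improving pair for $V$, with exit point $e$. Since $z\in\operatorname{int}Y$, there is a point $x'\in[x,z)\cap Y$, and $x'\prec z$ by (H1). By Lemma 2.1(b), $x'$ dominates every point of $[z,e]$. Thus $[z,e]\subseteq D$, so $e$ lies in the component of $D$ that contains $V$. Hence $e\in R(V)$. $\square$

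**Example 4.1.** Let $Y$ be the unit ball of $\mathbb R^3$ and $F_j(x)=\|x-a_j\|$, where
$$a_j=\big(4\cos(2\pi j/3),\ 4\sin(2\pi j/3),\ 1/2\big),\qquad j=1,2,3.$$
Here $\mathrm{WE}(K)$ is the triangle with vertices $a_j$. It meets $Y$ in a horizontal disc and leaves two cells. The set $S$ consists of the circle bounding this disc and, below it, the closed curve obtained by projecting the sides of the triangle radially onto the sphere. There are three regions.

The point $(0,0,1/2)$ dominates all the other points of the vertical axis, so the two poles are exit points. Therefore $\mathrm{WE}(K;Y)$ is the disc together with the closed band between the two curves. This agrees with the Euclidean projection formula [2,5].

When no unconstrained solution is feasible, we obtain the $d$-dimensional form of [1, Theorem 3.1 and Corollary 4.1].

**Corollary 4.1.** *If $\mathrm{WE}(K)\cap Y=\emptyset$, then $\mathrm{WE}(K;Y)=\partial Y\setminus R$, where $R$ is the component of*
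$$\partial Y\setminus\bigcup_{|J|\le d-1}\mathrm{WE}(J;Y)$$
*that contains the exit point of any improving pair. The set $R$ is contractible.*

**Proof.** We have $U\cap Y=\emptyset$, and the only cell is the convex set $\operatorname{int}Y$. $\square$

In general, the unconstrained problem alone determines the cohomology of the weakly efficient part of the boundary.

**Corollary 4.2.** *Suppose that $B=\mathrm{WE}(K;Y)\cap\partial Y$ is neither empty nor equal to $\partial Y$. For $0\le q\le d-2$, the reduced Čech cohomology group of $B$ in degree $q$ is isomorphic to the reduced singular homology group*
$$\widetilde H_{d-2-q}\big(\operatorname{int}Y\setminus\mathrm{WE}(K)\big).$$
*In particular, $B$ is connected if and only if this group vanishes for $q=0$.*

**Proof.** The set $B$ is closed in the topological $(d-1)$-sphere $\partial Y$. By Alexander duality [16, Section VI.8], its reduced Čech cohomology in degree $q$ is isomorphic to $\widetilde H_{d-2-q}(\partial Y\setminus B)$. By Theorem 3.2, $\partial Y\setminus B$ is homotopy equivalent to $\operatorname{int}Y\setminus\mathrm{WE}(K)$. $\square$

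Unbounded feasible regions reduce to compact ones.

**Corollary 4.3.** *Assume* (H1), *and let $Y$ be closed and convex with nonempty interior. Let $N$ be a closed ball whose interior meets $\operatorname{int}Y$. Then Theorem 4.1 applies to $Y\cap N$, and*
$$\mathrm{WE}(I;Y)\cap\operatorname{int}N=\mathrm{WE}(I;Y\cap N)\cap\operatorname{int}N\qquad\text{for all }I.$$
*If the criteria are inf-compact, $N$ can be chosen so that $\mathrm{WE}(I;Y)=\mathrm{WE}(I;Y\cap N)$ for all $I$.*

**Proof.** At a point of $Y\cap\operatorname{int}N$, the sets $Y$ and $Y\cap N$ have the same feasible directions, so Lemma 2.1(c) gives the first equality. In the inf-compact case, fix $y_0\in\operatorname{int}Y$ and choose $N$ so that its interior contains the compact set $\bigcup_i\{x:F_i(x)\le F_i(y_0)\}$. Then $y_0$ dominates every point outside $\operatorname{int}N$, so both solution sets lie in $\operatorname{int}N$. $\square$

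If $Y$ has empty interior and dimension at least two, the results apply within its affine hull. If $Y$ is a segment, $\mathrm{WE}(K;Y)$ is simply the convex hull of the sets of minimizers of the criteria on $Y$.

Semistrict quasiconvexity cannot be replaced by quasiconvexity in Theorem 4.1. Take $k=1$, $F_1(x)=\min\{\|x\|,1\}+\max\{\|x\|-5,0\}$, and a ball $Y$ contained in $\{x:2\le\|x\|\le4\}$. Then $\operatorname{int}Y$ is a cell, but $\mathrm{WE}(K;Y)=Y$.

## 5. Sharpness of the description

Theorem 4.1 uses unconstrained subproblems with at most $d$ criteria, constrained subproblems with at most $d-1$ criteria, and improving pairs. We now show that each of these is needed. For a second family of criteria $F_1',\dots,F_k'$, we denote the weakly efficient sets by $\mathrm{WE}'$.

**Theorem 5.1.** *Let $d\ge3$. For each of the conditions below, there are a set $Y\subset\mathbb R^d$ satisfying* (H2) *and two families of convex, inf-compact criteria that fulfill the condition and have $\mathrm{WE}(K;Y)\ne\mathrm{WE}'(K;Y)$.*

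(a) *$\mathrm{WE}(I)=\mathrm{WE}'(I)$ for all $I$, $\mathrm{WE}(J;Y)=\mathrm{WE}'(J;Y)$ for $|J|\le d-1$, and $\mathrm{WE}(K)\cap Y=\emptyset$.*

(b) *$\mathrm{WE}(I)=\mathrm{WE}'(I)$ for all $I$, and $\mathrm{WE}(J;Y)=\mathrm{WE}'(J;Y)$ for $|J|\le d-2$. Each problem has one cell, and they have a common improving pair.*

(c) *$\mathrm{WE}(I)=\mathrm{WE}'(I)$ and $\mathrm{WE}(I;Y)=\mathrm{WE}'(I;Y)$ for $|I|\le d-1$. Each problem has one cell, and they have a common improving pair.*

**Remark 5.1.** For $d=2$, the situation in (a) is ruled out by [1, Theorem 3.1 and Corollary 4.1]. From dimension three on, the solution sets of these subproblems need not reveal on which side of $Y$ the constrained solutions lie.

The three examples are built from one linear problem. For $n\ge2$, let $A_n=\{\mu\in\mathbb R^n:\sum_j\mu_j=1\}$. In the $n$-dimensional space $A_n\times\mathbb R$, consider the bipyramid
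$$P_n=\{(\mu,h):|h|\le\mu_j\ \text{ for }j=1,\dots,n\}.$$
Its vertices are $b_j=(e_j,0)$, where $e_j$ is the $j$th unit vector, and $p^\pm=(\bar\mu,\pm1/n)$, where $\bar\mu=(1/n,\dots,1/n)$. Define
$$\ell_1=-\mu_1-\frac h4,\qquad\ell_2=2\mu_1-\mu_2,\qquad\ell_j=-\mu_j\quad(3\le j\le n).$$
Let $\pi$ be the transposition of the indices $1$ and $2$, and put
$$\tau(\mu_1,\mu_2,\mu_3,\dots,\mu_n,h)=(\mu_2,\mu_1,\mu_3,\dots,\mu_n,-h),\qquad\ell_j'=\ell_{\pi(j)}\circ\tau.$$
The involution $\tau$ preserves $P_n$, sends $b_j$ to $b_{\pi(j)}$, and exchanges $p^+$ and $p^-$. Evaluation at the vertices shows that all the functions $\ell_j$ and $\ell'_j$ are at least $-1$ on $P_n$.

**Lemma 5.1.** *For every proper subset $J$ of $\{1,\dots,n\}$, the families $(\ell_j)_{j\in J}$ and $(\ell'_j)_{j\in J}$ have the same weakly efficient set on $P_n$, namely $\operatorname{conv}\{b_j:j\in J\}$. The point $p^+$ is weakly efficient on $P_n$ for $(\ell_1,\dots,\ell_n)$, but not for $(\ell'_1,\dots,\ell'_n)$.*

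**Proof of Theorem 5.1.** (a) Take $n=k=d$ and $Y=P_d$. Put
$$\nu=\frac{2d+1}{d-2}>2,\qquad m=(-d,-d,\nu,\dots,\nu)\in A_d,\qquad H=4(d+2).$$
Let $E=\{m\}\times[-H,H]$, with endpoints $a_1=(m,H)$ and $a_2=(m,-H)$. This segment does not meet $Y$. Writing $r=\|\mu-m\|_\infty$, define
$$\begin{aligned}
F_1(\mu,h)&=\max\{\ell_1(\mu,h),\ -2+\varepsilon(r+|h-H|)\},\\
F_2(\mu,h)&=\max\{\ell_2(\mu,h),\ -2+\varepsilon(r+|h+H|/6)\},\\
F_j(\mu,h)&=\max\{\ell_j(\mu,h),\ -2+\varepsilon(r+\max\{|h|-H,0\})\},\qquad j\ge3.
\end{aligned}$$
Here $\varepsilon\in(0,1/4]$ is so small that the second entry of each outer maximum is less than $-1$ on $Y$. The functions are convex and inf-compact, and $F_j=\ell_j$ on $Y$.

On $E$ we have $\ell_1=-2+(H-h)/4$, $\ell_2=-d$, and $\ell_j=-\nu$ for $j\ge3$. Hence, for $|h|\le H$,
$$F_1(m,h)=-2+\frac{H-h}4,\qquad F_2(m,h)=-2+\frac{\varepsilon(h+H)}6,\qquad F_j(m,h)=-2\quad(j\ge3).\tag{3}$$
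Every criterion has minimum value $-2$. The sets of minimizers are $\{a_1\}$ for $F_1$, $\{a_2\}$ for $F_2$, and $E$ for $F_j$, $j\ge3$.

We claim that every $x=(\mu,h)\notin E$ is dominated by a point of $E$. For $j\geq 3$, all points of $E$ are strictly better than $x$, so only $F_1$ and $F_2$ matter. Put $u=h+5r$. Since $\mu_1\le-d+r$,
$$F_1(x)\ge\ell_1(x)\ge-2+\frac{H-u}4+\frac r4,\qquad F_2(x)\ge-2+\frac{\varepsilon(u+H)}6+\frac{\varepsilon r}6.\tag{4}$$
We compare (3) and (4) in three cases.

- If $|u|\le H$, then $r>0$ because $x\notin E$. Hence $(m,u)\prec x$.
- If $u>H$, then $F_2(a_1)<F_2(x)$, and also $F_1(a_1)=-2<F_1(x)$. Hence $a_1\prec x$.
- If $u<-H$, then $F_1(a_2)<F_1(x)$, and also $F_2(a_2)=-2<F_2(x)$. Hence $a_2\prec x$.

This proves the claim, so $\mathrm{WE}(K)\subseteq E$.

By (3), no point of $E$ improves on another point of $E$ in both $F_1$ and $F_2$. By the claim and transitivity, no point outside $E$ does so either. Thus $\mathrm{WE}(\{1,2\})=E$. Altogether,
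$$\mathrm{WE}(\{1\})=\{a_1\},\qquad\mathrm{WE}(\{2\})=\{a_2\},\qquad\mathrm{WE}(I)=E\ \text{ for every other }I.$$

Now let $F_j'=F_{\pi(j)}\circ\tau$. Since $\tau$ preserves $E$ and exchanges $a_1$ and $a_2$, we have $\mathrm{WE}'(I)=\tau(\mathrm{WE}(\pi(I)))=\mathrm{WE}(I)$ for all $I$. On $Y$ we have $F_j=\ell_j$ and $F'_j=\ell'_j$, so Lemma 5.1 gives the remaining assertions.

(b) Take $n=k=d-1$, $Y=P_n\times[0,1]$ and $a=(\bar\mu,0,-3)$. For $p\in A_n\times\mathbb R$ and $t\in\mathbb R$, define
$$F_j(p,t)=\max\{\ell_j(p)+t,\ -2+\varepsilon\|(p,t)-a\|\},$$
and define $F_j'$ in the same way from $\ell_j'$. Choose $\varepsilon>0$ so small that the second entry is less than $-1$ on $Y$. These functions are convex and inf-compact.

Since $\ell_j(\bar\mu,0)$ and $\ell_j'(\bar\mu,0)$ are at most $1/2$, the point $a$ is the unique minimizer of every criterion. Thus $\mathrm{WE}(I)=\mathrm{WE}'(I)=\{a\}$ for all $I$. The only cell is $\operatorname{int}Y$, and $(a,z)$ is a common improving pair for any $z\in\operatorname{int}Y$.

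On $Y$, the criteria are $\ell_j(p)+t$ and $\ell_j'(p)+t$. Each constrained solution set is therefore the corresponding solution set on $P_n$, multiplied by $\{0\}$. Lemma 5.1 completes this case.

(c) Take $n=k=d$, and let $Y$ be a closed ball containing $P_d$ in its interior. Put
$$F_j=\ell_j+M\operatorname{dist}(\cdot,P_d),\qquad F_j'=\ell_j'+M\operatorname{dist}(\cdot,P_d),$$
where $M$ exceeds the Lipschitz constants of all the $\ell_j$ and $\ell'_j$. These functions are convex and inf-compact.

For both families, a point outside $P_d$ is dominated by its nearest point in $P_d$. Hence all the solution sets, constrained or not, equal the corresponding solution sets of the linear criteria on $P_d$, and Lemma 5.1 applies.

In both problems $S=\emptyset$, so $\partial Y$ is the only region. By Theorem 4.1(ii), each problem has exactly one cell. Any $z\in\operatorname{int}Y\setminus P_d$, together with its nearest point in $P_d$, gives a common improving pair. $\square$

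## 6. Concluding remarks

For lower semicontinuous, semistrictly quasiconvex criteria on a convex body in $\mathbb R^d$, we have described the weakly efficient set using constrained subproblems with at most $d-1$ criteria. The step that makes this possible beyond the plane is the one-to-one correspondence between the cells and the dominated regions of the boundary. For $d\ge3$, the bounds on the numbers of criteria are best possible, and some information beyond the solution sets of these subproblems is indispensable.

The description is structural and gives no bound on running time. Already in the plane, the unconstrained solution set may cross the boundary infinitely many times [1, Example 3.3]. Theorem 5.1(a) shows that the improving pair cannot be omitted when there is one cell. We have not determined the least number of pairs needed when there are several.

## Appendix A

**Proof of Lemma 2.1.** (a) The set $\{y:x\prec_Iy\}=\bigcap_{i\in I}\{y:F_i(y)>F_i(x)\}$ is open by lower semicontinuity. The set $\mathrm{WE}(I;C)$ is obtained by removing a union of such sets from $C$.

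(b) Let $p=y+t(y-x)$ and $i\in I$. Since $y\in[x,p]$, quasiconvexity gives $F_i(y)\le\max\{F_i(x),F_i(p)\}$. As $F_i(x)<F_i(y)$, it follows that $F_i(p)\ge F_i(y)>F_i(x)$.

(c) If $x\in C$ and $x\prec_Iy$, then $x-y$ belongs to all the cones. Conversely, let $v$ belong to all of them. For small $\varepsilon>0$, the point $y+\varepsilon v$ lies in $C$ by convexity, and in $L_i(y)$ for every $i\in I$ by (H1). The last assertion holds because $T_Y(y)=\mathbb R^d$ for $y\in\operatorname{int}Y$. $\square$

**Proof of Lemma 3.1.** Consider a relation $\sum_j\alpha_jv_j=0$ with $\alpha\ne0$. Suppose that it has coefficients of both signs, and let
$$v=\sum_{\alpha_j>0}\alpha_jv_j=\sum_{\alpha_j<0}(-\alpha_j)v_j.$$
For each $i$, one of the two sums does not involve $v_i$, so $v\in C_i$. This contradicts $\bigcap_iC_i=\emptyset$.

Hence the nonzero coefficients of any nontrivial relation have the same sign, and their sum is not zero. This proves affine independence. A nontrivial relation exists because there are $d+1$ vectors, and we scale it so that $\sum_j\alpha_j=1$. If $\alpha_i=0$, then $0$ is a positive combination of vectors of $C_i$, so $0\in C_i$. $\square$

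**Proof of Lemma 3.2.** Since $\sum_j\lambda_j(w)=1$, some $\lambda_j(w)$ is positive. Let $t$ be the minimum of $\lambda_j(y)/\lambda_j(w)$ over these indices, attained at $l$. Put $\beta_j=\lambda_j(y)-t\lambda_j(w)$. Then $t\ge0$, all $\beta_j\ge0$, $\beta_l=0$, $t+\sum_j\beta_j=1$, and $tw+\sum_j\beta_jz_j=y$. $\square$

**Proof of Lemma 5.1.** A point of a convex set is weakly efficient for linear criteria if and only if it minimizes a nonzero nonnegative combination of them; see [17, Chapter 3].

Let $J$ be a proper subset, and let $w\ge0$ be nonzero and supported in $J$. Put $g=-\sum_jw_j\ell_j$ and $g_j=g(b_j)$. Then
$$g_1=w_1-2w_2,\qquad g_j=w_j\quad(j\ge2).$$
Thus $\gamma:=\max_jg_j$ is positive, $g_j\le0$ for $j\notin J$, and $w_1=g_1+2g_2\le3\gamma$. Since $J$ is proper,
$$g(p^\pm)=\frac1n\sum_jg_j\pm\frac{w_1}{4n}\le\frac{(n-1)\gamma}n+\frac{3\gamma}{4n}<\gamma.$$
Hence all the maximizers of $g$ on $P_n$ lie in $\operatorname{conv}\{b_j:j\in J\}$.

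Conversely, choose $w_j=0$ for $j\notin J$, $w_j=1$ for $j\in J\setminus\{1\}$, and $w_1=1+2w_2$ if $1\in J$. Then $g_j=1=\gamma$ for all $j\in J$, so the whole of $\operatorname{conv}\{b_j:j\in J\}$ maximizes $g$. This identifies the weakly efficient set of $(\ell_j)_{j\in J}$.

For the full family, take $w=(3,1,\dots,1)$. Then all $g_j=1$ and $g(p^\pm)=1\pm3/(4n)$, so $p^+$ is weakly efficient. On the other hand, $p^-$ is dominated by the point $(\mu,0)\in P_n$ with
$$\mu_1=\frac1n-(n-1)\eta,\qquad\mu_j=\frac1n+\eta\quad(j\ge2),\qquad0<\eta<\frac1{4n(n-1)}.$$

Finally, the weakly efficient set of $(\ell_j')_{j\in J}$ is the image under $\tau$ of that of $(\ell_j)_{j\in\pi(J)}$. Since $\tau(b_{\pi(j)})=b_j$ and $\tau(p^-)=p^+$, the assertions about the second family follow. $\square$
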